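\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Sharp Sure Screening by Density Power Divergence\\ for Contaminated Non-polynomial Dimensional\\ Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study DPD-SIS, which screens the $p$ covariates of a generalized linear model by their marginal minimum density power divergence estimators.
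Its sure screening theorem, due to Ghosh, Ponzi, Sandanger and Thoresen, assumes clean data, light-tailed covariates and convex marginal risks.
We prove sure screening and control of the model size without any of these three assumptions.
For signals of order $n^{-\kappa}$ and covariates with finite variance, the procedure handles $\log p=o(n^{1-2\kappa})$ even when an adversary replaces $o(n^{1-2\kappa})$ entries of every column.
No procedure can improve either order.
The same exponent holds for uniform consistency, which proves the rate conjectured by those authors for Poisson regression with sub-Gaussian covariates.
For linear regression we find the exact boundary, in signal, dimension and contamination jointly, at which DPD-SIS fails.
Under higher moments, clipping the covariates attains the minimax tolerance to contamination.
We also show that the covariance condition in the earlier theorem must be corrected, and give the right condition.
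\end{abstract}

\section{Introduction}\label{SEC:intro}

In a generalized linear model (GLM) with canonical link, the response $Y$ has, given covariates $X_1,\ldots,X_p$, the density
\begin{equation}\label{EQ:glm}
f(y;\theta)=\exp\{y\theta-b(\theta)+c_0(y)\},\qquad \theta=\beta_{00}+\sum_{j=1}^p\beta_{0j}X_j,
\end{equation}
with respect to a measure $\nu$. We take $b$ finite on $\mathbb R$ with $b''>0$, as in linear, logistic and Poisson regression.
When $\log p$ grows like a power of the sample size $n$, one usually begins by discarding most covariates.
Such a step has the sure screening property if, with probability tending to one, it keeps the active set $\cM_0=\{j\ge1:\beta_{0j}\ne0\}$, whose size we denote by $s$.

Sure independence screening (SIS) ranks the covariates by their marginal regression slopes \citep{FL,FS}.
Since likelihood estimates of these slopes are sensitive to outliers, \citet{GT21} and \citet{GPST} replaced them by the minimum density power divergence estimators (MDPDEs) of \citet{BHHJ}.
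The resulting method is called DPD-SIS.
Theorem 3.4 of \citet{GPST} asserts uniform consistency of the marginal MDPDEs, sure screening, and a bound on the number of selected variables.
For signals of order $n^{-\kappa}$ and Gaussian covariates, it allows $\log p=o(n^{(1-2\kappa)/2})$ in logistic regression and $\log p=o(n^{(1-2\kappa)/4})$ in linear regression.
For Poisson regression, the range $\log p=o(n^{1-2\kappa})$ is obtained with bounded covariates and conjectured for sub-Gaussian ones.
The theorem concerns clean data only.
It also assumes strongly convex marginal risks on a large parameter set, which is restrictive because the loss is bounded.

Several related results are available.
\citet{Han} improved the exponents of marginal screening for convex losses and compactly supported covariates.
Rank and copula methods \citep{LPZZ,CLK} cope with heavy tails by using a different measure of dependence.
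\citet{GT26} extended DPD-SIS to linear mixed models, supporting its robustness by influence functions and breakdown points.
Joint procedures that allow for outlying observations include those of \citet{NT} and \citet{WLXL}, and \citet{HNS} studied the Gaussian DPD (Welsch) loss for estimation in contaminated linear models.
We know of no result that determines how many covariates and outliers DPD-SIS can handle.

This paper gives such a result.
Theorem \ref{THM:main} proves the three assertions of the earlier theorem with the error bound $C\exp(-cn^{1-2\kappa})$ per covariate, under adversarial contamination of $cn^{1-2\kappa}$ entries per column.
Its sure screening and model size assertions need only second moments of the covariates and no convexity.
Theorem \ref{THM:lower} shows that both orders are optimal among all procedures, and Theorem \ref{THM:exact} gives the exact constants for DPD-SIS in linear regression.
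We measure signal by the covariance of $X_j$ with the DPD score.
This is proportional to $\mathrm{Cov}(Y,X_j)$ in logistic regression and under Gaussian designs.
In general it is not, and Example \ref{EX:cov} shows that the sure screening assertion of \citet{GPST} fails under their covariance condition.
Proofs are collected in the appendices.

\section{The DPD-SIS for Contaminated NP-dimensional GLMs}\label{SEC:setup}

Let $(y_i,x_{i1},\ldots,x_{ip})$, $i\le n$, be independent copies of $(Y,X_1,\ldots,X_p)$, whose law may depend on $n$.
As in \citet{GPST}, the covariates are standardized, $EX_j=0$ and $EX_j^2=1$, and $\Sigma$ is their covariance matrix.
We observe values $\widetilde y_i,\widetilde x_{ij}$ satisfying
\begin{equation}\label{EQ:contam}
\#\{i:(\widetilde y_i,\widetilde x_{ij})\ne(y_i,x_{ij})\}\le m=\eps n\qquad\text{for each }j.
\end{equation}
The changes may depend on the whole clean sample and on its law.
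Thus (\ref{EQ:contam}) covers the replacement of $m$ rows. It also covers cellwise contamination \citep{AVYZ}, which may affect every row.

Fix $\alpha>0$. Up to an additive constant, the DPD loss is
\[
l(y,\theta)=\int f(t;\theta)^{1+\alpha}\,d\nu(t)-\Big(1+\frac1\alpha\Big)f(y;\theta)^\alpha .
\]
Primes on $l$ denote derivatives in $\theta$, and $\Omega=\sup_{y,\theta,\theta'}|l(y,\theta)-l(y,\theta')|$.
For a clipping level $T\in[1,\infty]$, put $[x]_T=\max\{-T,\min(x,T)\}$.
The marginal MDPDE $\widehat\bb_j=(\widehat a_j,\widehat\beta_j)$ is any global minimizer of
\[
\widehat L_j(\bb)=\frac1n\sum_{i=1}^n l\big(\widetilde y_i,a+\beta[\widetilde x_{ij}]_T\big),\qquad \bb=(a,\beta)\in\cB=[-B,B]^2,
\]
where $B>0$ is fixed. For a threshold $\gamma>0$, the selected set is
\[
\widehat\cM(\gamma)=\{1\le j\le p:|\widehat\beta_j|\ge\gamma\}.
\]
The case $T=\infty$ is the original DPD-SIS and is our main concern. Finite $T$ is used in Corollary \ref{COR:clip}.

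\section{Sure Screening Property under Contamination}\label{SEC:main}

Write $U_j=[X_j]_T$ and $\bU_j=(1,U_j)^T$. The marginal risks and the intercept-only risk are
\[
L_j(\bb)=E\,l(Y,\bb^T\bU_j),\qquad L_0(\theta)=E\,l(Y,\theta).
\]
Let $\Lambda^*$ be the smallest number such that
$\mathrm{Var}\{\sum_j\phi_j(X_j)\}\le\Lambda^*\sum_j\mathrm{Var}\,\phi_j(X_j)$
for all square integrable $\phi_j(X_j)$.
It equals $1$ for independent covariates, and it equals $\lambda_{\max}(\Sigma)$ for Gaussian covariates \citep[Corollary 1]{GZ}.
We use the following assumptions, in which $V,K,M$ are positive constants.

\begin{itemize}
\item[(C1)] $\sup_{y,\theta}f(y;\theta)<\infty$.
\item[(C2)] For some $a_0\in[-B,B]$, we have $L_0(\theta)-L_0(a_0)\ge V(\theta-a_0)^2$ whenever $|\theta|\le B$.
\item[(C3)] One of the following holds.
\begin{itemize}
\item[(i)] $L_j(\bb)-V\|\bb\|^2$ is convex on $\cB$ for every $j$. In this case $\Lambda$ denotes the largest eigenvalue of $(E[U_jU_k])_{j,k\le p}$, which is $\lambda_{\max}(\Sigma)$ for $T=\infty$.
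\item[(ii)] $L_0(\theta)-L_0(a_0)\ge V\min\{(\theta-a_0)^2,1\}$ for all real $\theta$, and $E[X_j^2I(|X_j|>K)]\le1/4$ for every $j$, where $1\le K\le T$. In this case $\Lambda=\Lambda^*$.
\end{itemize}
\item[(C4)] For every $j$ there is $\bb_j\in\cB$ with $L_j(\bb)-L_j(\bb_j)\ge V\|\bb-\bb_j\|^2$ on $\cB$. Moreover $EH_j^2\le M$, where $H_j=\|\bU_j\|\sup_{\bb\in\cB}|l'(Y,\bb^T\bU_j)|$.
\end{itemize}

Assumption (C1) is part of Assumption (A1) of \citet{GPST}.
Their Assumption (A2), a uniform lower bound on the Hessians of the $L_j$, implies (C2), (C3)(i) and the first half of (C4).
By contrast, (C2) and (C3)(ii) involve only the univariate laws of $Y$ and of each $X_j$, and they allow $L_j$ to have several minimizers.
Assumption (C4) is used only for uniform consistency, where an identified target is needed.
Its moment condition is automatic in linear and logistic regression, and it holds in Poisson regression with sub-Gaussian covariates; see Appendix \ref{APP:valid}.

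Throughout, $c$ and $C$ denote positive constants depending only on $\alpha$, the family $f$, and $B,V,K,M$, unless stated otherwise. They do not depend on $n,p,\eps,T$ or $\gamma$.

\subsection{Population level results}

Put $\bb^\circ=(a_0,0)$, and define the DPD score and the signal of the $j$th covariate by
\[
\psi(y)=-l'(y,a_0),\qquad g_j=E[\psi(Y)U_j].
\]
Under (C1) the function $\psi$ is bounded. For $T=\infty$ we have $g_j=\mathrm{Cov}(\psi(Y),X_j)$.

\begin{theorem}\label{THM:pop1}
Under (C1) and (C2), every minimizer $(a_j,\beta_j)$ of $L_j$ on $\cB$ satisfies $|\beta_j|\ge c|g_j|$.
If (C3)(i) also holds, then $|\beta_j|\le|g_j|/V$.
\end{theorem}

\begin{theorem}\label{THM:pop2}
Under (C1)--(C3), there are a constant $c_1>0$ and numbers $w_j\ge0$ with $\sum_jw_j^2\le C\Lambda$ such that
\[
L_j(\bb)-L_j(\bb^\circ)\ge c_1\|\bb-\bb^\circ\|^2-w_j\|\bb-\bb^\circ\|\qquad(\bb\in\cB,\ j\le p).
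\]
\end{theorem}

In the convex setting of \citet{GPST}, Theorem \ref{THM:pop1} says that $|\beta_j|$ and $|g_j|$ have the same order.
A lower bound on $|g_j|$ is therefore exactly the signal condition that is needed there.
Their Theorem 3.2 claims that a lower bound on $|\mathrm{Cov}(Y,X_j)|$ suffices.
Its proof treats their function $B_\alpha$ as depending on the marginal predictor alone, whereas for $\alpha>0$ it also depends on the true predictor.
The claim fails in the following example.

\begin{example}\label{EX:cov}
Let $T=\infty$, let $Z$ be uniform on $\{\pm1,\pm2\}$, and let $Y\mid Z\sim N(Z,1)$.
Then $\mu(z)=-E[l'(Y,0)\mid Z=z]$ is a positive multiple of $z\exp\{-\alpha z^2/(2+2\alpha)\}$.
Let $X_1$ be the standardized odd function of $Z$ whose values at $1$ and $2$ are proportional to $\mu(2)$ and $-\mu(1)$.
Let $X_2$ be $Z-X_1$, standardized.
This is a linear model with two active covariates, both bounded by $2$.
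The covariance $\mathrm{Cov}(Y,X_1)$ is a nonzero multiple of $\mu(2)-2\mu(1)\ne0$, and $\mathrm{Cov}(Y,X_2)>0$ because $\mathrm{Var}\,Z>1$.
Yet $E\mu(Z)=E[\mu(Z)X_1]=0$, so $\nabla L_1(0,0)=0$.

As $\alpha\to0$, the Hessians of $L_1$ and $L_2$ tend to the identity uniformly on $\cB$.
For small fixed $\alpha$, both risks are thus strongly convex and $(0,0)$ minimizes $L_1$.
By Theorem \ref{THM:main}(a) below, any threshold of order $n^{-\kappa}$ with $\kappa<1/2$ discards $X_1$ with probability tending to one.
\end{example}

\subsection{Sample level results}

The earlier analysis, following \citet{FS}, works on the event that no observation of the covariate is large, and this causes the loss in the exponent.
With a bounded loss it is enough that few observations are large.
At distance $\rho$ from the centre, values exceeding a large multiple of $1/\rho$ have frequency at most a small multiple of $\rho^2$, and they can be treated as further outliers.
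Combined with the usual localization of empirical processes \citep[see, e.g.,][]{MN}, this gives the following lemma.

\begin{lemma}\label{LEM:dev}
Assume (C1). Let $\bb^*=\bb^\circ$ under (C2), or $\bb^*=\bb_j$ under (C4).
For each $\eta>0$ there are $c,C>0$, depending also on $\eta$, with the following property.
Suppose that $\sqrt\eps\le c\gamma$, or that $\bb^*=\bb^\circ$ and $\eps T\le c\gamma$.
Then, for each $j$, with probability at least $1-Ce^{-cn\gamma^2}$,
\begin{equation}\label{EQ:dev}
\big|\widehat L_j(\bb)-\widehat L_j(\bb^*)-L_j(\bb)+L_j(\bb^*)\big|\le\eta\max\{\|\bb-\bb^*\|^2,\gamma^2\}
\end{equation}
for all $\bb\in\cB$ and all contaminations (\ref{EQ:contam}).
\end{lemma}

In the main theorem, too, each probability refers to an event determined by the clean sample.
On that event the conclusion holds for every contamination (\ref{EQ:contam}) and every choice of minimizers.

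\begin{theorem}\label{THM:main}
Let $\alpha>0$ and assume (C1). There are $c,C>0$ such that the following hold for all $n,p,T$ and $\gamma>0$, with
\[
R_n=C\exp(-cn\gamma^2),\qquad e_n=\min\{\sqrt\eps,\eps T\},
\]
where $e_n=\sqrt\eps$ if $T=\infty$.
\begin{itemize}
\item[(a)] If (C4) holds and $\sqrt\eps\le c\gamma$, then
\[
P\Big(\max_{j\le p}\|\widehat\bb_j-\bb_j\|<\gamma\Big)\ge1-pR_n .
\]
\item[(b)] If (C2) holds, $e_n\le c\gamma$ and $\min_{j\in\cM_0}|g_j|\ge C\gamma$, then
\[
P\big(\cM_0\subset\widehat\cM(\gamma)\big)\ge1-sR_n .
\]
\item[(c)] If (C2) and (C3) hold and $e_n\le c\gamma$, then
\[
P\big(|\widehat\cM(\gamma)|\le C\Lambda\gamma^{-2}\big)\ge1-pR_n .
\]
\end{itemize}
\end{theorem}

Take $T=\infty$ and $\gamma\asymp n^{-\kappa}$ with $0\le\kappa<1/2$.
All three conclusions then hold with probability tending to one as soon as
\[
\log p+m=o(n^{1-2\kappa}).
\]
Even for clean Gaussian covariates, this doubles the earlier exponent of $n$ in logistic regression and quadruples it in linear regression.
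For Poisson regression with sub-Gaussian covariates, it gives the bound $R_n$ conjectured in Appendix A.3 of \citet{GPST}, with the corrected signal condition in part (b).
Parts (b) and (c) do not need sub-Gaussianity.

Without convexity, $\Lambda^*$ cannot be replaced by $\lambda_{\max}(\Sigma)$ in part (c).

\begin{example}\label{EX:size}
Let $T=\infty$, let $X_1$ be a random sign, and let $Y$ be logistic with predictor $X_1$, so that $a_0=0$ and $g_1>0$.
For $j\ge2$ put $X_j=X_1Z_j$. Here the $Z_j$ are independent of each other and of $(X_1,Y)$, have mean zero, and take the two values $u$ and $-1/u$.
Then $\Sigma$ is the identity, and $g_j=0$ for $j\ge2$.
However, $L_j(0,B)-L_j(0,0)=-g_1Bu+O(u^2)$, which is negative for small fixed $u>0$.
If $\gamma\to0$, then (\ref{EQ:dev}) with small $\eta$ and (\ref{EQ:sandwich}) below show that $(0,B)$ has smaller empirical risk than every point with $|\beta|\le\gamma$.
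So on clean data with $\log p=o(n\gamma^2)$, all $p$ covariates are selected with probability tending to one.
\end{example}

When the covariates have more than two moments, clipping increases the tolerated contamination.

\begin{corollary}\label{COR:clip}
Assume (C1), (C2) and (C3)(ii) for $T=\infty$.
Suppose that $\max_jE|X_j|^q\le M$ for some $q\ge2$ and that $\min_{j\in\cM_0}|E[\psi(Y)X_j]|\ge\delta>0$.
There are constants $C',c',C''$, depending also on $q$, such that the choices $T=C'\delta^{-1/(q-1)}$ and $\gamma=c'\delta$ have the following property. If
\begin{equation}\label{EQ:rate}
\delta\ge C''\Big(\sqrt{\frac{\log p}{n}}+\eps^{1-1/q}\Big),
\end{equation}
then $\cM_0\subset\widehat\cM(\gamma)$ and $|\widehat\cM(\gamma)|\le C\Lambda^*\delta^{-2}$ with probability at least $1-Ce^{-cn\delta^2}$.
For $q=2$ one may instead take $T=\infty$.
\end{corollary}

\section{Limits of Robust Screening}\label{SEC:limits}

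\subsection{A lower bound for all procedures}

Let $\mathcal P_q(\delta)$ be the class of GLMs (\ref{EQ:glm}) with standardized covariates that satisfy (C2) and (C3)(ii) with $K=1$, and
\[
1\le s\le2,\qquad \Lambda^*\le2,\qquad \max_jE|X_j|^q\le2^q,\qquad \min_{j\in\cM_0}|E[\psi(Y)X_j]|\ge\delta .
\]

\begin{theorem}\label{THM:lower}
Fix a family satisfying (C1), $q\ge2$, and a sufficiently small $V>0$.
Let $p\ge n^2$, $\log p=o(n)$ and $\eps\to0$.
There is $c>0$ with the following property.
If $0<\delta\le c\{\sqrt{(\log p)/n}+\eps^{1-1/q}\}$, then for every rule $\widehat\cM$ selecting at most $n$ covariates there are models in $\mathcal P_q(\delta)$, and contaminations of at most $\eps n$ responses, under which $P(\cM_0\subset\widehat\cM)\to0$.
\end{theorem}

On this class, the set in Corollary \ref{COR:clip} has fewer than $n$ elements for large $n$.
Hence (\ref{EQ:rate}) gives the minimax order of the signal.
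This order is familiar from robust mean estimation \citep{LM}.
For $q=2$, it is attained by keeping the top $n$ covariates of the unmodified DPD-SIS with any fixed $\alpha>0$, which requires no knowledge of $\eps$ or $\delta$.

\subsection{The exact boundary for the DPD-SIS}

We now take $T=\infty$ and determine the constants when the marginal effects are weak.
Put $J=L_0''(a_0)$ and $\sigma^2=E\psi(Y)^2$, and assume the following as $n\to\infty$.

\begin{itemize}
\item[(D)] Assumptions (C1), (C2) and (C3)(ii) hold, $|a_0|\le B/2$, and $\sigma$ is bounded away from zero.
All covariates have the same fixed law, and each inactive covariate is independent of $Y$.
The total variation distance between the law of $(X_j,Y)$ and the product of its marginals tends to zero uniformly in $j$.
Finally, $1\le s\le n$, $\log n=o(\log p)$, $\log p=o(n)$ and $\eps\to0$.
\end{itemize}

\begin{theorem}\label{THM:exact}
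Assume (D), fix $\eta\in(0,1)$, and put
\[
\delta_n=\sigma\sqrt{\frac{2\log p}{n}}+2\sqrt{2J\Omega\eps}.
\]
\begin{itemize}
\item[(a)] Suppose that $\min_{j\in\cM_0}|g_j|\ge(1+\eta)\delta_n$. Then, with probability tending to one, $\min_{j\in\cM_0}|\widehat\beta_j|>\max_{j\notin\cM_0}|\widehat\beta_j|$ under every contamination (\ref{EQ:contam}).
\item[(b)] Suppose that $\min_{j\in\cM_0}|g_j|\le(1-\eta)\delta_n$, and that $Y$ and the inactive covariates are mutually independent.
Suppose also that either $f(\cdot;\theta)$ is the $N(\theta,1)$ density or $m=o(\log p)$.
Then there is a contamination of at most $m$ rows under which, with probability tending to one, more than $n$ inactive covariates rank above some active covariate.
\end{itemize}
\end{theorem}

For example, consider linear regression with independent standard normal covariates, $\beta_{00}=0$, $\max_j|\beta_{0j}|\to0$ and bounded $\omega^2=\mathrm{Var}\,Y$.
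By Appendix \ref{APP:linear}, the boundary is
\[
\min_{j\in\cM_0}|\beta_{0j}|=\frac{\omega(1+\alpha\omega^2)^{3/2}}{(1+2\alpha\omega^2)^{3/4}}\sqrt{\frac{2\log p}{n}}+(1+\alpha\omega^2)^{3/4}\sqrt{\frac{8\eps}{\alpha}} .
\]
The term $\sqrt\eps$ thus persists for Gaussian covariates, so the clipping in Corollary \ref{COR:clip} cannot be omitted when $q>2$.
This term is the screening counterpart of the $\sqrt\eps$ maximum bias of regression estimators with bounded loss \citep{MYZ,YZ}, and our proof of (b) uses the remote leverage points familiar from that theory.
Both coefficients in the boundary increase with $\alpha$ once $\alpha>2/\omega^2$.
Beyond that value, a larger $\alpha$ loses robustness as well as efficiency.

\section{Discussion}

With finite-variance covariates, DPD-SIS detects signals of size $\delta$ once $n\delta^2$ is a large multiple of $\log p+m$, and no procedure does better in order.
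Boundedness of the loss handles heavy tails and adversarial outliers by the same argument.
Comparison with the intercept-only fit takes the place of convexity.

Our results concern fixed $\alpha>0$, global minimizers over $\cB$, and covariates standardized at the population level.
For strongly overdispersed Poisson responses, (C2) is a condition to be checked rather than a consequence of the model.
In logistic and Poisson regression, the contamination constant of Theorem \ref{THM:exact} is proved only to be sufficient, and its best value remains open.

\appendix

\section{Checking the Assumptions in Common GLMs}\label{APP:valid}

We first record two consequences of (C1).

\medskip\noindent\emph{Smoothness.}
The loss is bounded, so $\Omega<\infty$.
The identity $f(y;\theta)=f(y;\theta\pm1)\exp\{\mp y+b(\theta\pm1)-b(\theta)\}$ gives $f(y;\theta)\le C_De^{-|y|}$ for $|\theta|\le D$.
Each $\theta$-derivative of $f^\alpha$ is $f^\alpha$ times a polynomial in $y$ with locally bounded coefficients.
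Also, $e^{(1+\alpha)b(\theta)}\int f^{1+\alpha}d\nu$ is an everywhere finite Laplace transform, hence smooth. Therefore
\begin{equation}\label{EQ:smooth}
\sup_y\sup_{|\theta|\le D}\big(|l'|+|l''|+|l'''|\big)(y,\theta)<\infty\qquad\text{for every }D.
\end{equation}
Use Taylor's theorem for $|v|\le1$ and boundedness of $l$ for $|v|>1$. For $|a|\le B$ and all $y$ and $v$, this gives
\begin{equation}\label{EQ:taylor}
\begin{aligned}
|l(y,a+v)-l(y,a)|&\le C\min(1,|v|),\\
|l(y,a+v)-l(y,a)-l'(y,a)v|&\le Cv^2 .
\end{aligned}
\end{equation}

\noindent\emph{Responses close to the family.}
Fix $\theta_0\in(-B,B)$ and write $f_0=f(\cdot;\theta_0)$.
We claim that (C2) and the growth condition in (C3)(ii) hold, with a common $V$, for all laws of $Y$ in a total variation neighbourhood of $f_0$.
Moreover, $a_0\to\theta_0$ as the distance tends to zero.

If $Y\sim f_0$, then
\[
L_0(\theta)-L_0(\theta_0)=\int\Big\{f(\cdot;\theta)^{1+\alpha}-\Big(1+\frac1\alpha\Big)f_0f(\cdot;\theta)^\alpha+\frac1\alpha f_0^{1+\alpha}\Big\}d\nu .
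\]
By Young's inequality the integrand is nonnegative, and the integral is positive for $\theta\ne\theta_0$.
As $\theta\to\infty$ we have $f(y;\theta)\to0$ for $y<b'(\theta_0)$, so by Fatou's lemma the integral stays away from zero.
The same holds as $\theta\to-\infty$. Finally,
\begin{equation}\label{EQ:curv}
L_0''(\theta_0)=(1+\alpha)\int(y-b'(\theta_0))^2f_0^{1+\alpha}d\nu>0 .
\end{equation}
A small change in total variation changes $L_0$ uniformly little on $\mathbb R$, and $L_0''$ uniformly little on $[-B,B]$.
The minimizer therefore stays in a small interval about $\theta_0$ on which $L_0''$ is bounded below, and a positive gap persists outside that interval.
This proves the claim.

\subsection{Logistic regression}

Assumption (C1) is clear.
For any design, $Y$ is Bernoulli and so belongs to the family, with $a_0=\mathrm{logit}(\pi)$ and $\pi=EY$.
By the claim and compactness, the conditions on $L_0$ hold uniformly when $a_0$ lies in a compact subset of $(-B,B)$.
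For $T=\infty$,
\[
g_j=(1+\alpha)\{(1-\pi)\pi^\alpha+\pi(1-\pi)^\alpha\}\,\mathrm{Cov}(Y,X_j),
\]
so our signal condition is that of \citet{GPST}.
Since $l'$ is bounded, $EH_j^2\le C$.

\subsection{Linear regression with normal error}\label{APP:linear}

Here (C1) holds and $l(y,\theta)=\mathrm{const}-\Omega e^{-\alpha(y-\theta)^2/2}$. Again $l'$ is bounded, so $EH_j^2\le C$.
Let the covariates be jointly Gaussian, with $|EY|\le B$ and $\omega^2=\mathrm{Var}\,Y$ bounded. Then
\[
L_0(\theta)=\mathrm{const}-\frac{\Omega}{\sqrt{1+\alpha\omega^2}}\exp\Big\{-\frac{\alpha(\theta-EY)^2}{2(1+\alpha\omega^2)}\Big\}.
\]
So for $T=\infty$, (C2) and (C3)(ii) hold with $a_0=EY$, although convexity fails for large $B$.
Gaussian integration and Stein's identity give
\[
J=\frac{\Omega\alpha}{(1+\alpha\omega^2)^{3/2}},\qquad
\sigma^2=\frac{\Omega^2\alpha^2\omega^2}{(1+2\alpha\omega^2)^{3/2}},\qquad
g_j=J\,\mathrm{Cov}(Y,X_j).
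\]

\subsection{Poisson regression}

Assumption (C1) holds because $f\le1$.
With $\lambda=e^\theta$, we have $f(y;\theta)\le(e\lambda/y)^y\le e^{-y}$ for $y\ge e^2\lambda$.
Hence $|y-\lambda|f(y;\theta)^\alpha\le C(1+\lambda)$ for all $y$, and so $|l'(y,\theta)|\le C(1+e^\theta)$.
It follows that
\[
EH_j^2\le C\,Ee^{3B|X_j|},
\]
which is bounded for uniformly sub-Gaussian covariates.
Thus Assumption (A2) of \citet{GPST} and sub-Gaussianity imply all of (C1)--(C4).
Without (A2), the claim above gives the conditions on $L_0$ whenever $|\beta_{00}|\le B/2$ and the variance of the linear predictor is below a fixed constant.

\section{Proofs of Theorems \ref{THM:pop1} and \ref{THM:pop2}}

Write $\bD=\bb-\bb^\circ$ and $D_j(\bb)=L_j(\bb)-L_j(\bb^\circ)$.

\subsection{Proof of Theorem \ref{THM:pop1}}

By (\ref{EQ:taylor}) and $EU_j^2\le1$, we have $|L_j(a,\beta)-L_0(a)-\beta E[l'(Y,a)U_j]|\le C\beta^2$.
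By (\ref{EQ:smooth}), $|E[l'(Y,a)U_j]+g_j|\le C|a-a_0|$.
Combine these with (C2) and $C|a-a_0||\beta|\le\frac V2(a-a_0)^2+\frac{C^2}{2V}\beta^2$.
For a constant $C_1\ge\max\{1,\|\psi\|_\infty/B\}$, we obtain
\begin{equation}\label{EQ:sandwich}
D_j(a_0,\beta)\le-g_j\beta+C_1\beta^2,\qquad
D_j(a,\beta)\ge\frac V2(a-a_0)^2-g_j\beta-C_1\beta^2 .
\end{equation}
Put $u_j=g_j/(2C_1)\in[-B,B]$. Then
\begin{equation}\label{EQ:gap}
\begin{aligned}
D_j(a_0,u_j)&\le-C_1u_j^2,\\
D_j(a,\beta)&\ge\frac V2(a-a_0)^2-\frac9{16}C_1u_j^2\qquad\text{if }|\beta|\le|u_j|/4 .
\end{aligned}
\end{equation}
Hence every minimizer has $|\beta_j|\ge|u_j|/4$.

Under (C3)(i), $D_j(\bb)\ge L_0'(a_0)(a-a_0)-g_j\beta+V\|\bD\|^2$.
The first term is nonnegative because $a_0$ minimizes $L_0$ on $[-B,B]$. Thus
\begin{equation}\label{EQ:convex}
D_j(\bb)\ge V\|\bD\|^2-|g_j|\,\|\bD\| .
\end{equation}
Since $D_j\le0$ at a minimizer, the second assertion follows. \hfill$\square$

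\subsection{Proof of Theorem \ref{THM:pop2}}

Under (C3)(i), use (\ref{EQ:convex}) and take $w_j=|g_j|$. By the Cauchy--Schwarz inequality,
\[
\sum_jg_j^2=E\Big[\psi(Y)\sum_jg_jU_j\Big]\le\|\psi\|_\infty\Big(\Lambda\sum_jg_j^2\Big)^{1/2},
\]
so $\sum_jw_j^2\le C\Lambda$.

Now assume (C3)(ii). Put $v=\bD^T\bU_j$, so that $Ev^2\le2\|\bD\|^2$.
Using a regular conditional distribution, define $G_j(\theta)=E[l'(Y,\theta)\mid X_j]-E\,l'(Y,\theta)$. Then
\begin{equation}\label{EQ:decomp}
D_j(\bb)=E[L_0(a_0+v)-L_0(a_0)]+E\int_{a_0}^{a_0+v}G_j(\theta)\,d\theta .
\end{equation}
On $\{|X_j|\le K\}$ we have $U_j=X_j$ and $|v|\le B(2+K)$.
Since $E[(1+X_j^2)I(|X_j|>K)]\le1/2$, we also have $E[v^2I(|X_j|\le K)]\ge\|\bD\|^2/2$.
Hence, for a constant $c_1>0$,
\begin{equation}\label{EQ:indep}
E[L_0(a_0+v)-L_0(a_0)]\ge V\,E\min(v^2,1)\ge2c_1\|\bD\|^2 .
\end{equation}

The integral in (\ref{EQ:decomp}) is at most $2\Omega$ in absolute value.
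Let $A^2=4\Omega/c_1$ and $\mathcal I=[a_0-A,a_0+A]$.
By Markov's inequality, the event $\{|v|>A\}$ contributes at most $c_1\|\bD\|^2$ to the absolute value of the last term of (\ref{EQ:decomp}).
Its complement contributes at most $w_j\|\bD\|$, where $w_j^2=2E\sup_{\mathcal I}G_j^2$.
This proves the lower bound on $D_j$.

It remains to bound $\sum_jw_j^2$. For a bounded variable $Z$, the sum $S=\sum_j\mathrm{Var}\,E[Z\mid X_j]$ satisfies
\[
S=\mathrm{Cov}\Big(Z,\sum_jE[Z\mid X_j]\Big)\le(\mathrm{Var}\,Z)^{1/2}(\Lambda^*S)^{1/2},
\]
so $S\le\Lambda^*\mathrm{Var}\,Z$.
Taking $Z=l'(Y,\theta)$ and $Z=l''(Y,\theta)$ gives $\sum_jE[G_j(\theta)^2+G_j'(\theta)^2]\le C\Lambda^*$ on $\mathcal I$, by (\ref{EQ:smooth}).
The elementary inequality $\sup_{\mathcal I}G^2\le(1+|\mathcal I|^{-1})\int_{\mathcal I}(G^2+G'^2)$ completes the proof. \hfill$\square$

\section{Proof of Lemma \ref{LEM:dev}}

Fix $j$ and let $\Pn$ denote the average over the clean sample.
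Put $h_{\bb}=l(Y,\bb^T\bU_j)-l(Y,\bb^{*T}\bU_j)$, so that $|h_{\bb}|\le\Omega$.
Let $W=\|\bU_j\|$ if $\bb^*=\bb^\circ$, and $W=H_j$ in the other case. Then $EW^2\le M'=\max(2,M)$.
Fix $\rho>0$, and set $\cB_\rho=\{\bb\in\cB:\|\bb-\bb^*\|\le\rho\}$ and $A^2=3\Omega M'/\eta$.

\medskip\noindent\emph{Large observations.}
We have $P(W>A/\rho)\le\eta\rho^2/(3\Omega)$.
By Chernoff's inequality, the empirical frequency of this event is at most twice this bound, except with probability $\exp\{-\eta n\rho^2/(9\Omega)\}$.
Outside the exceptional event,
\[
\sup_{\bb\in\cB}|(\Pn-E)[h_{\bb}I(W>A/\rho)]|\le\eta\rho^2 .
\]

\noindent\emph{The remaining observations.}
On $\{W\le A/\rho\}$, the map $\bb\mapsto h_{\bb}$ is $CW$-Lipschitz on $\cB_\rho$.
For $W=H_j$ this holds by definition.
For $\bb^*=\bb^\circ$ it follows from (\ref{EQ:smooth}), because $|\bb^T\bU_j|\le B+A$.

Let $N_0=\{\bb^*\}$. For $k\ge1$, let $N_k\subset\cB_\rho$ be a $2^{-k}\rho$-net of $\cB_\rho$ with at most $9\cdot4^k$ points.
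Link each point of $N_k$ to a nearest point of $N_{k-1}$.
Along such a link, the increment of $\bar h_{\bb}=h_{\bb}I(W\le A/\rho)$ is bounded by $C2^{-k}$ and has variance at most $C4^{-k}\rho^2$.
By Bernstein's inequality, its centred empirical mean exceeds $\eta k2^{-k}\rho^2$ in absolute value with probability at most $2e^{-ckn\rho^2}$.
Take a union bound over all links, and use $\sum_kk2^{-k}=2$ and continuity in $\bb$. We obtain
\[
\sup_{\bb\in\cB_\rho}|(\Pn-E)\bar h_{\bb}|\le2\eta\rho^2
\]
except with probability $18\sum_{k\ge1}4^ke^{-ckn\rho^2}$.

\medskip\noindent\emph{Conclusion.}
We may assume that $n\gamma^2$ exceeds a large constant, since otherwise the lemma holds trivially for large $C$.
Apply the two bounds with $\rho=2^i\gamma$, $i\ge0$. The exceptional probabilities sum to at most $Ce^{-cn\gamma^2}$.
Outside these events,
\[
|(\Pn-E)h_{\bb}|\le12\eta\max\{\|\bb-\bb^*\|^2,\gamma^2\}\qquad(\bb\in\cB).
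\]
Contamination changes $\Pn h_{\bb}$ by at most $2\Omega\eps$.
If $\bb^*=\bb^\circ$ and $T<\infty$, then by (\ref{EQ:taylor}) the change is also at most $C\eps T\|\bb-\bb^\circ\|$.
Under either hypothesis on $\eps$, with $c$ small, the change is therefore at most $\eta\max\{\|\bb-\bb^*\|^2,\gamma^2\}$.
Replacing $\eta$ by $\eta/13$ proves the lemma. \hfill$\square$

\section{Proofs of Theorem \ref{THM:main} and Corollary \ref{COR:clip}}

\noindent\textbf{Part (a).}
Apply Lemma \ref{LEM:dev} with $\bb^*=\bb_j$ and $\eta=V/2$.
On its event, every $\bb$ with $\|\bb-\bb_j\|\ge\gamma$ has $\widehat L_j(\bb)-\widehat L_j(\bb_j)\ge\frac V2\|\bb-\bb_j\|^2>0$, and so is not a minimizer.
Take a union bound over $j\le p$.

\medskip\noindent\textbf{Part (b).}
Apply the lemma with $\bb^*=\bb^\circ$ and $\eta=\min(V/2,1/4)$.
Suppose that $|g_j|\ge8C_1\gamma$, that is, $|u_j|\ge4\gamma$.
By (\ref{EQ:dev}) and (\ref{EQ:gap}),
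\[
\widehat L_j(a_0,u_j)-\widehat L_j(\bb^\circ)\le-(C_1-\tfrac14)u_j^2 .
\]
If $|\beta|\le|u_j|/4$, the right side of (\ref{EQ:dev}) is at most $\eta(a-a_0)^2+\eta u_j^2/8$. So for all $|a|\le B$,
\[
\widehat L_j(a,\beta)-\widehat L_j(\bb^\circ)\ge-\big(\tfrac9{16}C_1+\tfrac1{32}\big)u_j^2>-(C_1-\tfrac14)u_j^2,
\]
since $C_1\ge1$.
Thus $|\widehat\beta_j|>|u_j|/4\ge\gamma$. Take a union bound over $j\in\cM_0$.

\medskip\noindent\textbf{Part (c).}
Apply the lemma to every $j$, with $\bb^*=\bb^\circ$ and $\eta=c_1/4$.
If $w_j\le c_1\gamma/2$ and $\|\bD\|\ge\gamma$, Theorem \ref{THM:pop2} gives $\widehat L_j(\bb)-\widehat L_j(\bb^\circ)\ge c_1\|\bD\|^2/4>0$.
Such an index $j$ is therefore not selected. Hence
\[
|\widehat\cM(\gamma)|\le\#\{j:w_j>c_1\gamma/2\}\le\frac{4}{c_1^2\gamma^2}\sum_jw_j^2\le C\Lambda\gamma^{-2}.
\]

\noindent\textbf{Corollary \ref{COR:clip}.}
Clipping changes each signal by at most $\|\psi\|_\infty MT^{1-q}$.
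Since $\delta\le\|\psi\|_\infty$, a large $C'$ makes this change at most $\delta/2$ and also ensures $T\ge K$.
A small $c'$ then gives the signal condition of part (b).
By (\ref{EQ:rate}), $\eps T\le C'(C'')^{-q/(q-1)}\delta$ and $\log p\le n\delta^2/(C'')^2$.
For large $C''$, parts (b) and (c) therefore apply, and $(s+p)R_n\le Ce^{-cn\delta^2}$.
For $q=2$ and $T=\infty$, use $\sqrt\eps\le\delta/C''$ instead. \hfill$\square$

\section{Proofs of Theorems \ref{THM:lower} and \ref{THM:exact}}

\subsection{Proof of Theorem \ref{THM:lower}}

We use two constructions. In both, the law of $Y$ tends to $f(\cdot;0)$ in total variation.
By Appendix \ref{APP:valid}, the conditions on $L_0$ hold for large $n$, and $a_0\to0$.
Let $\mu(\theta)=\int\psi(y)f(y;\theta)d\nu$.
Its derivative is jointly continuous in $(a_0,\theta)$, and at $(0,0)$ it equals the positive number (\ref{EQ:curv}) with $\theta_0=0$.
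Hence there are $u_0,c_2>0$ such that, for large $n$,
\begin{equation}\label{EQ:slope}
\mu(u)-\mu(-u)\ge2c_2u\qquad(0\le u\le u_0).
\end{equation}

\noindent\emph{Case 1: $\eps^{1-1/q}\le\sqrt{(\log p)/n}$.}
Let the covariates be independent random signs, and use no contamination.
Under model $k$, let $Y$ have density $f(\cdot;uX_k)$ with $u=\delta/c_2\to0$.
By (\ref{EQ:slope}), this model is in $\mathcal P_q(\delta)$.
Let $P_k$ be the law of the sample.
Let $P_0$ be the law under which $Y$ has the same marginal but is independent of all covariates.
The likelihood ratio of one observation is
\[
1+x_k\tanh\big(uy-\{b(u)-b(-u)\}/2\big),
\]
and its second moment under $P_0$ is at most $1+Cu^2$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\frac1p\sum_{k}P_k(k\in\widehat\cM)\le e^{Cnu^2/2}\Big\{\frac1p\sum_kP_0(k\in\widehat\cM)\Big\}^{1/2}\le e^{Cnu^2/2}p^{-1/4}.
\]
Since $nu^2\le4(c/c_2)^2\log p$, this tends to zero if $c$ is small.

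\medskip\noindent\emph{Case 2: $\eps^{1-1/q}>\sqrt{(\log p)/n}$.}
Then $\eps n\ge\log p\to\infty$.
We make several models indistinguishable after contamination, as in \citet{CGR}.
Take independent variables $Z_k,F_k$, $k\le\lfloor p/2\rfloor$, where $Z_k$ is a random sign, and $F_k$ equals $1$ or $-1$ with probability $\eps/4$ each and is $0$ otherwise.
With $t=\eps^{-1/q}/2$ and $r^2=1-\eps t^2/2$, put
\[
X_{2k-1}=tF_k+rZ_k,\qquad X_{2k}=tF_k-rZ_k .
\]
If $p$ is odd, add an independent random sign.
These covariates are standardized, $E|X_j|^q\le2^q$ and $\Lambda^*\le2$.
Also $E[X_j^2I(|X_j|>1)]\le\eps/2+1/8\le1/4$ for large $n$.

Under model $k$, let the linear predictor be $u_0F_k=u_0(X_{2k-1}+X_{2k})/(2t)$.
By (\ref{EQ:slope}), both active covariates have signal at least $c_2u_0\eps^{1-1/q}/4$, which is at least $\delta$ if $c$ is small.

The adversary redraws $y_i$ from $f(\cdot;0)$ in every row with $F_k\ne0$, provided there are at most $\eps n$ such rows.
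The proviso fails with probability at most $e^{-\eps n/6}$.
The law of the observed data is therefore within $e^{-\eps n/6}$, in total variation, of a law that does not depend on $k$.
The probability of keeping the active pair, averaged over $k$, is thus at most $n/(p-1)+e^{-\eps n/6}\to0$.

In either case, some $k$ does no better than the average. \hfill$\square$

\subsection{Proof of Theorem \ref{THM:exact}}

Write $z=\sigma\sqrt{2(\log p)/n}$, $\zeta=\sqrt{2J\Omega\eps}$ and $\delta=\delta_n=z+2\zeta$.
Since $2V\le J\le C$, we have $\delta\to0$, $n\delta^2\ge c\log p$ and $\eps=O(\delta^2)$.
Also $E\psi(Y)=0$.
Let $W=\|\bU_j\|$, $\bD=\bb-\bb^\circ$, $v=\bD^T\bU_j$ and $h_{\bb}=l(Y,a_0+v)-l(Y,a_0)$.

\medskip\noindent\emph{Step 1: localization.}
Let $\Pi_j$ be the law of $(X_j,Y)$ and $\Pi_j^\otimes$ the product of its marginals.
The variable $W^2$ has the same fixed integrable law under both, so (D) gives
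\begin{equation}\label{EQ:tv}
\max_j\int W^2\,d|\Pi_j-\Pi_j^\otimes|\to0 .
\end{equation}
By (\ref{EQ:taylor}), $|h_{\bb}+\psi(Y)v|\le C\|\bD\|^2W^2$.
Together with (\ref{EQ:indep}) and (\ref{EQ:tv}), this yields, uniformly in $j$ and $\bb\in\cB$ and for large $n$,
\[
D_j(\bb)=E[L_0(a_0+v)-L_0(a_0)]-g_j\beta+o(1)\|\bD\|^2\ge c_1\|\bD\|^2-|g_j|\,\|\bD\| .
\]

Apply Lemma \ref{LEM:dev} to every $j$, with tolerance $\min(V/2,1/4,c_1/2)$ and $\gamma=A\delta$.
Choose the constant $A\ge\max(1,1/V)$ so large that the lemma applies and its $p$ exceptional probabilities sum to $o(1)$.
Call $j$ \emph{weak} if $|g_j|<8C_1A\delta$. Every inactive index is weak.
For all other indices, the proof of Theorem \ref{THM:main}(b) gives $J|\widehat\beta_j|>JA\delta\ge2\delta$.
For weak indices, the last display and (\ref{EQ:dev}) give $\|\widehat\bb_j-\bb^\circ\|\le\max(\gamma,2|g_j|/c_1)\le A'\delta$, for a constant $A'$ that we take larger than $1/V$.

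Below, $o_P$ terms are uniform over weak $j$, over $\|\bD\|\le A'\delta$, and over contaminations.

\medskip\noindent\emph{Step 2: a quadratic expansion.}
Choose $t_n\to\infty$ with $t_n\delta\to0$ and $\tau(t_n)=o(t_n^2\delta^2)$, where $\tau(t)=E[W^2I(W>t)]$.
For instance, $t_n\delta=\max\{\delta^{1/2},\tau(\delta^{-1/2})^{1/4}\}$ will do.
Put
\[
\chi=I(W\le t_n),\qquad \bS_j=(S_{j0},S_{j1})^T=\Pn[\psi(Y)\bU_j\chi].
\]
We have $\pi_n=P(W>t_n)=o(\delta^2)$.
For fixed $x>0$, the binomial tail bound gives
\[
P\{\Pn(1-\chi)\ge x\delta^2\}\le\{e\pi_n/(x\delta^2)\}^{xn\delta^2}=o(1/p),
\]
so $\Pn(1-\chi)=o_P(\delta^2)$.

The variable $W^2\chi$ and the entries of $l''(Y,a_0)\bU_j\bU_j^T\chi$ are bounded by $Ct_n^2$ and have variance at most $Ct_n^2$.
Since $n/(t_n^2\log p)\to\infty$, Bernstein's inequality and (\ref{EQ:tv}) show that their empirical means are $2+o_P(1)$ and $JI_2+o_P(1)$, respectively.
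When $\chi=1$, we have $|v|\le A'\delta t_n\to0$, and the third-order Taylor remainder of $h_{\bb}$ is $o(\delta^2)W^2$. Consequently
\[
\Pn h_{\bb}=-\bS_j^T\bD+\frac J2\|\bD\|^2+o_P(\delta^2).
\]
Deleting at most $m$ summands changes the left side by at most $C\eps\delta t_n+\Omega\Pn(1-\chi)=o_P(\delta^2)$. Hence
\begin{equation}\label{EQ:quad}
\widehat L_j(\bb)-\widehat L_j(\bb^\circ)=\frac J2\Big\|\bD-\frac{\bS_j}J\Big\|^2-\frac{\|\bS_j\|^2}{2J}+Q_j(\bb)+o_P(\delta^2),
\end{equation}
where $Q_j(\bb)$ is $1/n$ times the sum of $h_{\bb}$ over the substituted observations.
The oscillation of $Q_j$ on $\cB$ is at most $\eps\Omega$.

Next, $E\bS_j=(0,g_j)^T+o(\delta)$, because $E[W(1-\chi)]\le\tau(t_n)/t_n=o(\delta)$.
Each coordinate of $\psi(Y)\bU_j\chi$ is bounded by $Ct_n=o(1/\delta)$ and, by (\ref{EQ:tv}), has variance $\sigma^2+o(1)$.
By Bernstein's inequality, each coordinate of $\bS_j$ therefore deviates from its mean by more than $x=O(\delta)$ with probability at most $2\exp\{-(1-o(1))nx^2/(2\sigma^2)\}$.
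Take union bounds over at most $p$ indices and over at most $n$ active indices, and recall that $\log n=o(n\delta^2)$. We get
\begin{equation}\label{EQ:scores}
\begin{aligned}
\max\{|S_{j0}|,|S_{j1}-g_j|\}&\le z+o_P(\delta)&&\text{for weak }j,\\
S_{j1}-g_j&=o_P(\delta)&&\text{for weak }j\in\cM_0 .
\end{aligned}
\end{equation}

\noindent\emph{Step 3: proof of (a).}
By (\ref{EQ:scores}), with probability tending to one the point $\bb^\circ+\bS_j/J$ lies in $\cB$ and within $A'\delta$ of $\bb^\circ$, for all weak $j$.
Comparing it with $\widehat\bb_j$ in (\ref{EQ:quad}) gives
\begin{equation}\label{EQ:bias}
|J\widehat\beta_j-S_{j1}|\le\zeta+o_P(\delta).
\end{equation}
So inactive covariates have $J|\widehat\beta_j|\le z+\zeta+o_P(\delta)$.
Weak active covariates have $J|\widehat\beta_j|\ge z+\zeta+\eta\delta-o_P(\delta)$, and the other active covariates have $J|\widehat\beta_j|>2\delta$.
This proves (a).

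\medskip\noindent\emph{Step 4: proof of (b).}
We use Kolmogorov's exponential bounds \citep[Theorem 5.2.2]{Stout} in the following form.
If independent centred variables are bounded by $t$ and their sum has variance $r^2$, then the sum exceeds $xr$ with probability $\exp\{-(1+o(1))x^2/2\}$, provided $x\to\infty$ and $xt/r\to0$.

Given the clean responses, the $S_{j1}$ with $j\notin\cM_0$ are independent and identically distributed.
They have mean $o(\delta)$ and variance $(1+o_P(1))\sigma^2/n$.
Put $\lambda=1-\eta/2$.
Since $t_nz\to0$, each of them exceeds its mean by $\lambda z$ with conditional probability $p^{-\lambda^2+o_P(1)}$.
As $\log n=o(\log p)$, it follows that, with probability tending to one,
\begin{equation}\label{EQ:many}
S_{j1}\ge\lambda z-o(\delta)\quad\text{for more than $n$ inactive indices }j .
\end{equation}

Let $k\in\cM_0$ have $|g_k|\le(1-\eta)\delta$. This index is weak.
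Passing to subsequences, we may assume that either $\eps=o(\delta^2)$ or $\eps/\delta^2$ is bounded away from zero.
The first case includes $m=o(\log p)$.
In it $\zeta=o(\delta)$, and (\ref{EQ:scores})--(\ref{EQ:many}) prove (b) with no contamination at all.

In the second case the family is normal, so $l(y,\theta)=\mathrm{const}-\Omega e^{-\alpha(y-\theta)^2/2}$.
For $j=k$ and for each inactive $j$, choose a target $(\bar a_j,\bar\beta_j)$ with
\[
\bar a_j=a_0+S_{j0}/J,\qquad \bar\beta_j\ne0,\qquad |J\bar\beta_j-S_{j1}|\le\lambda\zeta .
\]
We can do so with $J|\bar\beta_j|=|S_{j1}|+\lambda\zeta$ for inactive $j$, and with $J|\bar\beta_k|\le(|S_{k1}|-\lambda\zeta)_++\delta^2$.
With probability tending to one, all targets lie in $\cB$ and within $A'\delta$ of $\bb^\circ$.
In the first $m$ rows, set
\[
\widetilde y_i=B+\delta^{-3},\qquad \widetilde x_{ij}=(\widetilde y_i-\bar a_j)/\bar\beta_j .
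\]
These rows have residual zero at the target.
At any $\bb\in\cB$ with $|\beta-\bar\beta_j|\ge\delta^2$, their absolute residual is at least $\delta^{-1}-2B\to\infty$.
At such a point, $Q_j$ exceeds its value at the target by $(1-o(1))\eps\Omega$.
The first term on the right of (\ref{EQ:quad}) is nonnegative, and at the target it is at most $\lambda^2\eps\Omega$.
Since $\lambda<1$ and $\eps\asymp\delta^2$, Step 1 and (\ref{EQ:quad}) give $|\widehat\beta_j-\bar\beta_j|<\delta^2$ for all these $j$, with probability tending to one.

By (\ref{EQ:many}), more than $n$ inactive covariates now have $J|\widehat\beta_j|\ge\lambda(z+\zeta)-o(\delta)$.
By (\ref{EQ:scores}), $J|\widehat\beta_k|\le\{(1-\eta)\delta-\lambda\zeta\}_++o_P(\delta)$.
The first bound exceeds the second by at least $\min(\eta/2,1/4)\delta-o_P(\delta)$, which proves (b). \hfill$\square$

\begin{thebibliography}{}

\bibitem[Alqallaf et~al.(2009)]{AVYZ}
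Alqallaf, F., Van Aelst, S., Yohai, V. J., and Zamar, R. H. (2009).
Propagation of outliers in multivariate data. \textit{Ann Stat}, 37, 311--331.

\bibitem[Basu et~al.(1998)]{BHHJ}
Basu, A., Harris, I. R., Hjort, N. L., and Jones, M. C. (1998).
Robust and efficient estimation by minimising a density power divergence. \textit{Biometrika}, 85, 549--559.

\bibitem[Chen et~al.(2018)]{CGR}
Chen, M., Gao, C., and Ren, Z. (2018).
Robust covariance and scatter matrix estimation under Huber's contamination model. \textit{Ann Stat}, 46, 1932--1960.

\bibitem[Cheng et~al.(2026)]{CLK}
Cheng, C., Li, R., and Ke, Y. (2026).
Model-free and distributionally robust feature screening with false discovery control for high-dimensional heterogeneous data. arXiv:2609.23635.

\bibitem[Fan and Lv(2008)]{FL}
Fan, J., and Lv, J. (2008).
Sure independence screening for ultrahigh dimensional feature space. \textit{J Royal Stat Soc B}, 70, 849--911.

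\bibitem[Fan and Song(2010)]{FS}
Fan, J., and Song, R. (2010).
Sure independence screening in generalized linear models with NP-dimensionality. \textit{Ann Stat}, 38, 3567--3604.

\bibitem[Ghosh et~al.(2023)]{GPST}
Ghosh, A., Ponzi, E., Sandanger, T., and Thoresen, M. (2023).
Robust sure independence screening for nonpolynomial dimensional generalized linear models. \textit{Scand J Stat}, doi:10.1111/sjos.12628. Numbering follows arXiv:2005.12068.

\bibitem[Ghosh and Thoresen(2021)]{GT21}
Ghosh, A., and Thoresen, M. (2021).
A robust variable screening procedure for ultra-high dimensional data. \textit{Stat Methods Med Res}, 30, 1816--1832.

\bibitem[Ghosh and Thoresen(2026)]{GT26}
Ghosh, A., and Thoresen, M. (2026).
Robust and scalable sure screening of fixed effects in ultrahigh-dimensional linear mixed models. arXiv:2606.27789.

\bibitem[Guo and Zhang(2022)]{GZ}
Guo, Z., and Zhang, C.-H. (2022).
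Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. \textit{Stoch Process Appl}, 150, 1037--1058. arXiv:1904.12897.

\bibitem[Hammouda et~al.(2024)]{HNS}
Hammouda, I., Ndaoud, M., and Seghouane, A.-K. (2024).
Robust regression under adversarial contamination: theory and algorithms for the Welsch estimator. arXiv:2412.19183.

\bibitem[Han(2019)]{Han}
Han, X. (2019).
Nonparametric screening under conditional strictly convex loss for ultrahigh dimensional sparse data. \textit{Ann Stat}, 47, 1995--2022.

\bibitem[Li et~al.(2012)]{LPZZ}
Li, G., Peng, H., Zhang, J., and Zhu, L. (2012).
Robust rank correlation based screening. \textit{Ann Stat}, 40, 1846--1877.

\bibitem[Lugosi and Mendelson(2021)]{LM}
Lugosi, G., and Mendelson, S. (2021).
Robust multivariate mean estimation: the optimality of trimmed mean. \textit{Ann Stat}, 49, 393--410.

\bibitem[Martin et~al.(1989)]{MYZ}
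Martin, R. D., Yohai, V. J., and Zamar, R. H. (1989).
Min-max bias robust regression. \textit{Ann Stat}, 17, 1608--1630.

\bibitem[Massart and N\'ed\'elec(2006)]{MN}
Massart, P., and N\'ed\'elec, \'E. (2006).
Risk bounds for statistical learning. \textit{Ann Stat}, 34, 2326--2366.

\bibitem[Ndaoud and Tsybakov(2020)]{NT}
Ndaoud, M., and Tsybakov, A. B. (2020).
Optimal variable selection and adaptive noisy compressed sensing. \textit{IEEE Trans Inf Theory}, 66, 2517--2532.

\bibitem[Stout(1974)]{Stout}
Stout, W. F. (1974). \textit{Almost Sure Convergence}. Academic Press.

\bibitem[Wang et~al.(in press)]{WLXL}
Wang, L., Lai, P., Xu, C., and Li, X. (in press).
Hybrid denoising-screening for high-dimensional contaminated data. \textit{Stat Sinica}, doi:10.5705/ss.202024.0248.

\bibitem[Yohai and Zamar(1997)]{YZ}
Yohai, V. J., and Zamar, R. H. (1997).
Optimal locally robust M-estimates of regression. \textit{J Stat Plann Inference}, 64, 309--323.

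\end{thebibliography}
\end{document}
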